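# Keeping Optional Data Optional: A Sharp, Dimension-Free Guarantee from Random Erasure under Independent Privacy Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study predictors that set a price from features that users may share or withhold. Such a price changes who shares what, and thereby makes refusals informative. We ask whether this can be prevented without trusting the decision maker.

Our users have additive privacy costs that are independent across features given their type. A bonus $h$ raises the probability of sharing a feature by a factor of at most $e^{\eta h}$, and a fee lowers it by at most the same factor. Suppose that each shared feature is passed on with probability $t$ and otherwise erased. We prove that, for every user strategy, the KL divergence of the received data from the data that would arrive without incentives is at most $L=\eta t/(1-t)$ times the expected privacy cost of deviating. The constant does not depend on the number of features. As that number grows, no erasure mechanism with the same retention rate has a smaller one.

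Consequently, no pricing rule with values in $[0,1]$ moves the received data by more than $L/2$ in total variation. Suppose further that $L\le 1/12$ and that the received pattern is uninformative in the absence of incentives. Then Protected User Consent (PUC) is never worse than the base model in squared loss under best responses, and unconstrained retraining approaches a neighborhood of PUC. Without erasure, PUC can have nearly maximal loss for every $\eta>0$ once there are enough features.

## 1 Introduction

Data protection law lets people choose which personal data they give to an automated decision system, and the GDPR recognizes consent only when it is freely given. Leemann et al. (2024) observed that a predictor can undermine this choice without seeing any withheld value, because a refusal is informative. Their remedy, PUC, prices a user like the average of everyone who matches what she did share.

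For one optional feature, they proved that PUC is optimal under their protection requirement and never worse than the *base model*, which ignores optional data. They treat users who care only about privacy and users who care only about price. They leave two questions open: what happens when users weigh one against the other, and what happens in the long run.

As a running example, consider an insurer whose app has $r$ permission switches. With many switches, every customer is nearly indifferent about some of them. In a logit population, the $k$ cheapest changes of mind together cost about $k^2/r$. A fixed discount therefore pays for about $\sqrt r$ changes, which the customer selects jointly to suit the pricing rule.

This affects all three stakeholders. Non-sharers come under pressure, and their refusals become evidence. Sharers are priced from selected data. The decision maker loses the accuracy guarantee of PUC.

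We show that a simple mechanism controls these effects. Before the answers reach the insurer, the phone erases each one at random, so that an erased answer looks like a refused one. A customer can still afford many changes of mind. Nevertheless, their combined statistical effect is bounded independently of $r$, whatever the pricing rule.

**Contribution.** All results concern the cost model of Definition 1.

- **Inequality.** We bound the divergence caused by any strategy by $L$ times its privacy cost (Theorem 1). This limits the effect of every bounded pricing rule (Theorem 2).
- **Optimality.** As $r\to\infty$, the constant $L$ is exactly minimax among all erasure mechanisms with the same retention rate (Theorem 3).
- **Protection.** If the received pattern is uninformative without incentives, then under any bounded pricing rule all refusals together reveal at most $L^2/2$ nats on average (Corollary 1).
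- **Performance and long-run behavior.** Under the same condition and for $L\le1/12$, PUC keeps at least a fraction $1-6L$ of its gain on the erased data (Theorem 4). Retraining without any protection constraint approaches a neighborhood of PUC (Theorem 5). For costs unrelated to the data, we also compare with the best of all mechanisms (Theorem 6).

## 2 Related Work

**Optional Features.** Besides Leemann et al. (2024), Joren et al. (2023) design classifiers in which users opt into personalization. Ioannidis et al. (2014) subsample a user's ratings so that the set of rated items hides a private attribute. We borrow that idea in Section 5.1. Their users do not respond to prices.

**Voluntary Disclosure.** Optional disclosure tends to unravel into full disclosure (Grossman 1981; Milgrom 1981), which Peppet (2011) identifies as a threat to privacy. Disclosure costs (Verrecchia 1983), including random ones (Bertomeu, Cheynel, and Hu 2026), can stop this. So can uncertainty about who has evidence (Dye 1985), which random erasure creates by design. These models concern a single disclosure decision. We bound the effect of arbitrarily many coordinated decisions.

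**Strategic Classification.** Krishnaswamy et al. (2021) build classifiers that are robust to costless withholding. Noise and intermediaries are known to moderate gaming (Braverman and Garg 2020; Jagadeesan, Mendler-Dünner, and Hardt 2021; Ball 2025). Performative prediction (Perdomo et al. 2020) assumes a bound on how far a model moves the data, whereas we derive one. Randomized ablation (Levine and Feizi 2020) also erases features, but its guarantee weakens with the number of features changed. Here that number grows with $r$.

**Transport Inequalities and Coding.** Theorem 1 is a reverse transport inequality. Gaussian versions with a deterministic quadratic cost go back to Bobkov, Gentil, and Ledoux (2001); see also Altschuler and Chewi (2023). Courtade and Fathi (2023) treat the hypercube with Hamming distance. Our induction over coordinates follows Maurey (1991), and the duality step follows Bobkov and Götze (1999).

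Our user resembles an encoder with non-causal side information (Gelfand and Pinsker 1980), and $L$ resembles a capacity per unit cost (Verdú 1990). Optimizing the filter parallels the information-hiding game of Moulin and O'Sullivan (2003). Our converse uses the covering idea from that literature, in the form of tribes (Ben-Or and Linial 1985). To our knowledge, the inequality for random costs, its exact constant and its consequences for consent are new.

## 3 Problem Formulation

### 3.1 Formalization and Notation

A user has a *type* $\Theta=(B,Z,Y,H)$. It consists of base features $B$, optional features $Z=(Z_1,\dots,Z_r)$, a label $Y\in[0,1]$ and an arbitrary unobserved trait $H$.

Submitting feature $i$ costs her $C_i\in[-\infty,\infty]$, and costs add up. A negative cost means that she likes to share. Without incentives she submits the *sincere* set $A=\{i:C_i\le0\}$. Submitting $S$ instead causes the *regret*
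$$\rho=\sum_{i\in S\triangle A}|C_i| .$$

**Definition 1 (Elastic costs).** Costs are *$\eta$-elastic*, for $\eta>0$, if the following holds given $\Theta$. The $C_i$ are independent, and their distribution functions $F_i$ satisfy
$$F_i(h)\le e^{\eta h}p_i,\qquad F_i(-h)\ge e^{-\eta h}p_i\qquad\text{for all }h\ge0,$$
where $p_i=F_i(0)$.

We assume this throughout. It holds in the logit model, where $C_i$ is any function of the type plus logistic noise of scale $1/\eta$. It also allows users who refuse at any price. Through the type, costs may be correlated with each other and with the label.

A *filter* is a random map from the submitted set $S$ to a received set $O\subseteq S$. The decision maker sees only the record $X=(B,O,Z_O)$. *Thinning at rate at most $t$*, for $0<t<1$, keeps each submitted feature independently with a probability $t_i=t_i(\Theta)\le t$. We write
$$L=\frac{\eta\,t}{1-t}.$$

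A *strategy* selects $S$ using the type, all the costs and private randomness. Under thinning, it may also decide features $1,\dots,r$ in turn, after seeing which earlier ones were received. For a fixed type, $P$ denotes the law of $O$ under sincere behavior and $Q$ its law under the strategy.

A *predictor* $f$ maps records to prices in $[0,1]$, so money is measured in units of the price range. A *best response* is a set $S$ that minimizes expected price plus regret, with ties broken in a fixed order.

Let $R_f(g)=\mathbb E(Y-g(X))^2$ be the loss of $g$ when users best respond to $f$. Let $R_0(g)$ and $\|g\|$ be its loss and its $L^2$ norm under sincere behavior. The base model is $\mu(b)=\mathbb E[Y\mid B=b]$, with loss $R_{\rm base}$. We define the *face-value predictor*
$$f^*(b,o,z_o)=\mathbb E[Y\mid B=b,\,Z_o=z_o].$$
Suppose that the sincere received pattern is independent of $(Z,Y)$ given $B$. Then $f^*$ is the PUC predictor of Leemann et al. (2024, Definition 2) for the sincere data, and it is also their Bayes predictor.

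### 3.2 Desiderata

**Desideratum 1: Free Consent.** Whatever the pricing rule, the received data should be close in law to those that would arrive without incentives.

**Desideratum 2: No Inference from Refusals.** Even a Bayesian decision maker should learn little beyond the face value of the record.

**Desideratum 3: Predictive Non-Degradation.** Under best responses, the deployed predictor should be at least as accurate as the base model.

## 4 Protecting User Consent against Incentives

All proofs are given in the Appendix.

### 4.1 PUC without Erasure

One might expect PUC to be safe when users barely react to prices. With many features, it is not.

**Proposition 1.** Fix $\eta>0$ and $0<\varepsilon<1/7$. Let the costs be i.i.d. centered logistic with scale $1/\eta$, independent of $(Z,Y)$, and use no filter. For all large $r$ there is a law of $(Z,Y)$ with
$$R_{\rm base}\le\varepsilon\qquad\text{and}\qquad R_{f^*}(f^*)\ge1-7\varepsilon .$$

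### 4.2 One-Dimensional Bound

We first compare what a user can gain by deviating on one feature with an exponential moment of her sincere outcome.

**Lemma 1.** Let $C$ be an $\eta$-elastic cost, $p=\Pr(C\le0)$ and $a=\mathbf 1\{C\le0\}$. For $\gamma\in\mathbb R$, put
$$M=\max_{s\in\{0,1\}}\big(st\gamma-L|C|\,\mathbf 1\{s\ne a\}\big).$$
Then $\mathbb E\,e^{M}\le 1-pt+pt\,e^{\gamma}$.

### 4.3 r-Dimensional Bound

The exponential form of Lemma 1 is preserved when features are added. This gives our main result.

**Theorem 1 (Dimension-free bound).** Assume $\eta$-elastic costs and thinning at rate at most $t$. For every $r$, every type and every strategy,
$$\mathrm{KL}(Q\,\|\,P)\le L\,\mathbb E[\rho\mid\Theta].$$

A best response never incurs more regret than it saves in price. The inequality therefore applies to all pricing rules at once.

**Theorem 2 (Free consent).** In the setting of Theorem 1, let the user best respond to any predictor. For every type,
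$$\mathrm{TV}(P,Q)\le\frac L2,\qquad \mathrm{KL}(Q\|P)\le\frac{L^2}2,\qquad \mathbb E[\rho\mid\Theta]\le\frac L2 .$$

For any $\eta$, the rate $t=2\varepsilon/(\eta+2\varepsilon)$ thus ensures that the received data move by at most $\varepsilon$ in total variation. This rate does not shrink as features are added. In particular, disclosure cannot unravel.

### 4.4 Optimality among All Filters

A filter could erase in a correlated way, or react to the whole submitted set. This does not improve the constant.

For the next result, fix one type and take i.i.d. costs with distribution function $\min(1,pe^{\eta x})$, where $0<p<1$. These costs are $\eta$-elastic. Let $\mathcal K_{r,t}$ be the set of all filters with $\mathbb E|O|\ge t\,\mathbb E|A|$ under sincere behavior. Let $\lambda(\mathsf K)$ be the least constant such that $\mathrm{KL}(Q\|P)\le\lambda(\mathsf K)\,\mathbb E\rho$ for all strategies that choose $S$ from the costs.

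**Theorem 3 (Minimax optimality).**

(a) For every $p,t\in(0,1)$,
$$\lim_{r\to\infty}\ \inf_{\mathsf K\in\mathcal K_{r,t}}\lambda(\mathsf K)=\frac{\eta t}{1-t}.$$

(b) Let $p=t\ge1/2$ and let $r$ be large enough. For every $\mathsf K\in\mathcal K_{r,t}$ there is a predictor whose best response has $\mathrm{TV}(P,Q)\ge\min(1,L)/200$.

Part (a) allows strategies of arbitrarily large regret. Part (b) shows that, for prices in $[0,1]$ and $t\ge1/2$, the total variation bound of Theorem 2 has the optimal order.

## 5 Implementing Protected User Consent

### 5.1 Balanced Thinning

Theorem 2 controls the information that *incentives* put into the sharing decision. Sincere decisions may carry information of their own, which the retention probabilities can remove.

**Definition 2 (Balance).** Thinning is *balanced* if, under sincere behavior, $O$ is independent of $(Z,Y)$ given $B$.

There are two natural ways to obtain balance.

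1. Costs are *ignorable* if $(H,C)$ is independent of $(Z,Y)$ given $B$. Then $t_i=t$ is balanced.
2. Suppose that $p_i=p_i(B,Z_i)\ge\underline p_i(B)>0$ and that the filter knows these functions. Then $t_i=t\,\underline p_i(B)/p_i(B,Z_i)$ is balanced. This covers the sigmoidal availability model in the experiments of Leemann et al. (2024), for bounded features.

**Corollary 1 (No inference from refusals).** Under balanced thinning and best responses to any predictor, $I(O;Z,Y\mid B)\le L^2/2$. Moreover,
$$\mathbb E\ \mathrm{KL}\Big(\mathrm{Law}(Z,Y\mid X)\ \Big\|\ \mathrm{Law}(Z,Y\mid B=b,Z_o=z_o)\big|_{(b,o,z_o)=X}\Big)\le\frac{L^2}2 .$$

The second bound says that the true posterior is close to the face-value posterior. It holds whether or not the decision maker intends to respect consent.

### 5.2 Theoretical Analysis

Under balance, let $V=R_{\rm base}-R_0(f^*)=\|f^*-\mu\|^2$. This is the gain of PUC on thinned sincere data.

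**Theorem 4 (Predictive non-degradation).** Let $L\le1/2$. Under thinning, every predictor satisfies
$$|R_f(f)-R_0(f)|\le6L\,\|f-\mu\|^2 .$$
If the thinning is balanced, then
$$R_{f^*}(f^*)\le R_{\rm base}-(1-6L)\,V .$$

For $L\le1/6$, PUC is therefore never worse than the base model, however many features there are. A user who shares nothing pays exactly the base price.

Next, consider a decision maker who disregards consent and keeps refitting to whatever data arrive.

**Theorem 5 (Retraining approaches PUC).** Assume balanced thinning with $L\le1/12$. Let $f_0$ be any predictor. For each $k$, let $f_{k+1}$ be any predictor with $R_{f_k}(f_{k+1})\le R_{f_k}(f^*)+\xi$. Then
$$\|f_k-f^*\|\le(6L)^k+12L\sqrt V+3\sqrt\xi .$$

Exact loss minimization satisfies the hypothesis with $\xi=0$. Hence every model that is optimal for the data it induces lies within $12L\sqrt V$ of PUC. For comparison, PUC lies at distance $\sqrt V$ from the base model.

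Finally, we bound the accuracy given up by thinning and protection together, for ignorable costs. Let $R(s)$ be the loss of $f^*$ when each feature is received independently, given the type, with probability $\min(1,sp_i)$. Let $\mathrm{OPT}$ be the infimum of the loss under best responses over all predictors and all filters that see only $B$ and the submitted data. This includes unprotected predictors with no filter.

**Theorem 6 (Comparison with all mechanisms).** For ignorable costs and $t_i=t=1/(1+2\eta)$,
$$R_{f^*}(f^*)-\mathrm{OPT}\le4\big(R(e^{-2\eta})-R(e^{\eta})\big).$$
If every $p_i$ is scaled by $e^{-u}$, the right-hand side integrates over $u\ge0$ to at most $3\eta$.

So for small $\eta$ the excess loss is small, unless the population sits at a sharp threshold in the value of its data.

**Practical considerations.**

- A trusted decision maker can simulate the filter and charge the average price over its coins. Incentives are unchanged and, by convexity, the loss does not increase.
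- The augmentation method of Leemann et al. (2024) also drops features at random, but only during training. Our guarantees come from erasure at prediction time.
- Theorems 2, 4 and 5 and Corollary 1 only need each type to do at least as well in expectation as under sincere behavior. Exact optimization is not required.
- If a privacy cost is incurred only when the answer is received, the effective costs are $t_iC_i$. Theorems 1, 2, 4 and 5 and Corollary 1 then hold with $L=\eta/(1-t)$, since Lemma 1 applies to feature $i$ with elasticity $\eta/t_i$. In that variant a small $L$ requires a small $\eta$.

## 6 Conclusion and Future Work

For additive, conditionally independent privacy costs of bounded elasticity, random erasure limits what prices can do to optional data. The limit does not depend on the number of features, and its constant is asymptotically optimal among all filters. With balance and small $L$, the protection and accuracy of PUC survive strategic behavior and retraining.

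The guarantees have a price. The filter must be trusted, sharers lose some of their answers, and highly price-sensitive populations need a small retention rate. Balancing requires knowledge of the sincere sharing rates unless costs are ignorable. We have not proved that retraining converges to a single model. It also remains open whether a similar bound holds for non-additive preferences, such as a personal cap on the number of answers.

## Appendix A: Proofs

We use Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$ and the Donsker–Varadhan formula
$$\mathrm{KL}(Q\|P)=\sup_{g\text{ bounded}}\big\{\mathbb E_Qg-\log\mathbb E_Pe^g\big\}.\tag{1}$$

### A.1 Counterexample: PUC Can Fail without Erasure (Proposition 1)

Take no base features and a prime $q\in[r/\varepsilon^2,2r/\varepsilon^2]$. Define the population as follows.

- With probability $1-\varepsilon$, let $Y=1$ and let $Z$ be uniform on $\mathbb F_q^r$.
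- Otherwise let $Y=0$, draw $J$ uniformly from $\{0,\dots,r-1\}$, and set $Z_i=h(i)$ for a uniform polynomial $h$ over $\mathbb F_q$ of degree less than $J$. For $J=0$ this means $h=0$.

Then $R_{\rm base}=\varepsilon(1-\varepsilon)$.

Call a nonempty set $S$ *flagged* if $z_S$ agrees with a polynomial of degree less than $|S|-1$. A flagged $z_S$ has probability $q^{-|S|}$ given $Y=1$. It has probability $q^{1-|S|}$ given $Y=0$ and $J=|S|-1$. By Bayes' rule, $f^*\le r/(\varepsilon q)\le\varepsilon$ on flagged records.

By Lagrange interpolation, $S$ is flagged exactly when
$$\sum_{i\in S}z_i\prod_{j\in S\setminus\{i\}}(i-j)^{-1}=0 .$$
This linear form has support exactly $S$, so forms for different sets are not proportional. Given $Y=1$, the flags are therefore pairwise independent, each with probability $1/q$.

Let $k=\lceil\log_2(q/\varepsilon)\rceil=O(\log r)$. The number of costs in $[-\varepsilon/k,0]$ is binomial with mean of order $r/k$. For large $r$ it exceeds $k$ with probability at least $1-\varepsilon$.

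In that case, withholding subsets of the first $k$ such features gives $2^k$ distinct nonempty sets, each with regret at most $\varepsilon$. By Chebyshev's inequality, given $Y=1$ and the costs, none is flagged with probability at most $q/2^k\le\varepsilon$.

So with probability at least $1-3\varepsilon$, we have $Y=1$ and the best response has price at most $2\varepsilon$. The loss is at least $(1-3\varepsilon)(1-2\varepsilon)^2\ge1-7\varepsilon$. ∎

### A.2 Proof: The One-Dimensional Bound (Lemma 1)

Let $F$ be the distribution function of $C$, and note that $\eta/L=(1-t)/t$.

*Case $\gamma\ge0$.* Here $M=t\gamma$ if $C\le0$, and $M=\max(0,t\gamma-LC)$ otherwise. So $\Pr(M\ge u)=F((t\gamma-u)/L)$ for $0<u\le t\gamma$. Elasticity and the substitution $u=tv$ give
$$\mathbb Ee^M-1=\int_0^{t\gamma}e^uF\Big(\frac{t\gamma-u}{L}\Big)du\le pt\int_0^\gamma e^{tv+(1-t)(\gamma-v)}dv .$$
By convexity, the last integrand is at most $te^v+(1-t)e^{\gamma-v}$. This integrates to $e^\gamma-1$.

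*Case $\gamma<0$.* Here $M=0$ if $C>0$, and $M=\max(t\gamma,LC)$ otherwise. So $\Pr(M\le u)=F(u/L)$ for $t\gamma\le u<0$, and
$$1-\mathbb Ee^M=\int_{t\gamma}^0e^uF(u/L)\,du\ge p\int_{t\gamma}^0e^{u/t}du=pt(1-e^\gamma).\qquad∎$$

### A.3 Proof: The Bound Holds for Any Number of Features (Theorem 1)

Fix the type, identify sets with binary vectors, and fix $g:\{0,1\}^r\to\mathbb R$. Put $g_r=g$ and $a_i=\mathbf 1\{c_i\le0\}$. Define, backwards in $i$,
$$g_{i-1}(o_{<i};c_{\ge i})=\max_{s\in\{0,1\}}\Big\{st_i\,g_i(o_{<i},1;c_{>i})+(1-st_i)\,g_i(o_{<i},0;c_{>i})-L|c_i|\mathbf 1\{s\ne a_i\}\Big\}.$$

This is the dynamic program of a user who knows all costs, sees past erasures and maximizes $g(O)-L\rho$. The erasure coins are independent of the costs and of her private randomness. By backward induction, every strategy therefore satisfies
$$\mathbb E_Q\,g-L\,\mathbb E\rho\le\mathbb E\,g_0(C).\tag{2}$$

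Fix $o_{<i}$ and $c_{>i}$. Apply Lemma 1 with rate $t_i$ and
$$\gamma=g_i(o_{<i},1;c_{>i})-g_i(o_{<i},0;c_{>i}).$$
This is allowed because $\eta t_i/(1-t_i)\le L$, and a larger coefficient on the regret only lowers the maximum. We obtain
$$\mathbb E_{C_i}\,e^{g_{i-1}(o_{<i};C_i,c_{>i})}\le(1-p_it_i)\,e^{g_i(o_{<i},0;c_{>i})}+p_it_i\,e^{g_i(o_{<i},1;c_{>i})}.$$
For $t_i=0$ this is an equality.

The costs are independent, and $P$ is the product of the laws $\mathrm{Bernoulli}(p_it_i)$. Applying the last display for $i=1,\dots,r$ in turn gives $\mathbb Ee^{g_0(C)}\le\mathbb E_Pe^g$. By (2) and Jensen's inequality,
$$\mathbb E_Q\,g-\log\mathbb E_Pe^g\le L\,\mathbb E\rho .$$
Taking the supremum over $g$ and using (1) proves the theorem. ∎

### A.4 Proof: Free Consent and No Inference (Theorem 2, Corollary 1)

For a fixed type, $f$ is a function of $O$. Write $K=\mathrm{KL}(Q\|P)$ and $d=\mathbb E_Pf-\mathbb E_Qf$. Sincere behavior is available and has no regret, so $\mathbb E\rho\le d$. Theorem 1 gives
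$$K\le L\,\mathbb E\rho\le Ld .\tag{3}$$
Since $f\in[0,1]$, we have $d\le\mathrm{TV}$. Hence $2\,\mathrm{TV}^2\le K\le L\,\mathrm{TV}$, so $\mathrm{TV}\le L/2$. The other two bounds of Theorem 2 follow.

For the corollary, note that the strategic and sincere laws of $(\Theta,O)$ have the same marginal on $\Theta$. Their divergence is thus at most $L^2/2$. By data processing, the same holds for $(B,Z,Y,O)$.

Apply the chain rule, conditioning first on $(B,O)$ for the first claim and first on $X$ for the second. By balance, the sincere conditional laws of $(Z,Y)$ are $\mathrm{Law}(Z,Y\mid B)$ and the face-value posterior, respectively. Dropping the nonnegative marginal term gives both claims. ∎

### A.5 Proof: No Filter Does Better (Theorem 3)

The upper bound in (a) is Theorem 1. For the lower bounds, also define
$$G(\mathsf K)=\sup_{\text{strategies}}\big(\mathrm{TV}(P,Q)-\mathbb E\rho\big).$$

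*Step 1: Symmetrization.* The costs are i.i.d., so $\lambda$ and $G$ are unchanged when a filter is conjugated by a permutation of the features. KL and TV are jointly convex. Averaging a filter over all permutations therefore increases neither $\lambda$ nor $G$, and it preserves the retention rate.

We may thus assume the following form. Given $S$, the filter draws a size $N$ whose law depends only on $|S|$, and keeps a uniform $N$-subset of $S$.

*Step 2: Reduction to thinning at a random rate.* Take any sequence of such filters with $r\to\infty$. Pass to a subsequence along which $N/(pr)$ converges in law, under sincere behavior, to some $\tau$. Since $N\le|A|$ and $N/(pr)$ is bounded, we have $\tau\in[0,1]$ and $\mathbb E\tau\ge t$.

Fix $n$ and a strategy that reads and changes only the first $n$ coordinates. Given $C_1,\dots,C_n$, the size $|S|$ is a constant in $[0,n]$ plus a $\mathrm{Bin}(r-n,p)$ variable. Its total variation distance from $\mathrm{Bin}(r,p)$ tends to zero. Conditionally on these costs, we therefore still have $(|S|/(pr),N/(pr))\Rightarrow(1,\tau)$.

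Given $S$ and $N$, the law of $O\cap[n]$ differs by $O_n(1/|S|)$ from independent thinning of $S\cap[n]$ at rate $N/|S|$. Hence the pair $(|O|/(pr),\,O\cap[n])$ converges in law to
$$\big(\tau,\ S\cap[n]\text{ thinned at rate }\tau\big),$$
with $\tau$ independent of the costs.

KL and TV satisfy data processing and are lower semicontinuous under weak convergence. It therefore suffices to bound them in this limit experiment, where $\tau$ is observed and has the same law under $P$ and $Q$.

*Step 3: Part (a).* Let $W_i=\max(-C_i,0)$ be the regret from withholding feature $i$. It is zero with probability $1-p$ and otherwise exponential with rate $\eta$. Thus
$$\mathbb Ee^{-LW_i}=1-p+\frac{p\eta}{\eta+L}=1-pt .$$
Let $y>0$ be the mean of $W_i$ under the tilted law with density $e^{-Lw}/(1-pt)$. For an integer $b$, put $q_b=\Pr(W_1+\dots+W_b\le yb)$.

By the central limit theorem, the tilted probability that this sum lies in $[yb-b^{2/3},yb]$ tends to $1/2$. Changing measure gives
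$$q_b\ge(1-pt)^b\,e^{Lyb-o(b)}.\tag{4}$$

Take $m=\lceil b/q_b\rceil$ disjoint blocks of size $b$, and let $n=mb$. The user withholds the whole of the first block whose sum of $W_i$ is at most $yb$, if one exists, and is otherwise sincere. Her regret is at most $yb$.

Let $E$ be the event that nothing is received from some block. Then
$$Q(E\mid\tau)\ge1-(1-q_b)^m\ge1-e^{-b},\qquad P(E\mid\tau)\le m(1-p\tau)^b .$$
Data processing gives $\mathrm{KL}\ge Q(E)\log(1/P(E))-\log2$. We apply this given $\tau$ and average. The function $-\log(1-p\tau)$ is convex and increasing, and $\mathbb E\tau\ge t$. Together with (4), this yields
$$\mathrm{KL}\ge(1-e^{-b})\Big(b\log\frac1{1-pt}-\log m\Big)-\log2\ge Lyb-o(b).$$
Divide by $yb$ and let $b\to\infty$. Every sequence of filters thus has a subsequence with $\liminf\lambda\ge L$, which proves (a).

*Step 4: Part (b).* Let $n=\lfloor t/(1-t)\rfloor\ge1$ and $x=1/(2e)$. Then $\eta n\ge L/2$ and $p^n=t^n\ge t^{t/(1-t)}\ge1/e$.

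If $[n]\subseteq A$ and $\min_{i\le n}W_i\le x$, the user withholds the cheapest of these features. Otherwise she is sincere. She deviates with probability
$$\alpha=p^n(1-e^{-\eta xn}).$$
Her expected regret is at most $\alpha x$. In the limit experiment, the event $[n]\subseteq O$ loses probability $\alpha\,\mathbb E\tau^n\ge\alpha t^n\ge\alpha/e$. Hence
$$\liminf G\ge\frac{\alpha}{2e}\ge\frac{1-e^{-L/(4e)}}{2e^2}>\frac{\min(1,L)}{200}.$$

So for all large $r$, every filter admits a strategy for which $\mathrm{TV}-\mathbb E\rho$ exceeds $\min(1,L)/200$. Let $f$ be the indicator of an event $E$ with $P(E)-Q(E)=\mathrm{TV}$. A best response to $f$ does at least as well as this strategy. It therefore lowers the probability of $E$ by at least $\min(1,L)/200$. ∎

### A.6 Proof: Thinned PUC Obeys Predictive Non-Degradation (Theorem 4)

We have $e^x\le1+x+\frac34x^2$ for $|x|\le1$. Apply (1) to $\pm s(\phi-\mathbb E_P\phi)$. Whenever $s>0$ and $s|\phi-\mathbb E_P\phi|\le1$, this gives
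$$|\mathbb E_Q\phi-\mathbb E_P\phi|\le\frac Ks+\frac34\,s\operatorname{Var}_P\phi .\tag{5}$$

Fix the type and let $v=\operatorname{Var}_Pf$. Take $\phi=f$ and $s=2L\le1$ in (5). By (3), we get $d\le d/2+\frac32Lv$. Therefore
$$d\le3Lv,\qquad K\le3L^2v .\tag{6}$$

Next take $\phi=(Y-f)^2\in[0,1]$ and $s=L$. This is a 2-Lipschitz function of $f$, so its variance is at most $4v$. By (5) and (6), $|\mathbb E_Q\phi-\mathbb E_P\phi|\le6Lv$.

For any function $w$ of the type, we have $v\le\mathbb E_P(f-w)^2$. Averaging over types gives
$$|R_f(f)-R_0(f)|\le6L\,\mathbb E_{\rm sincere}\big(f(X)-w(\Theta)\big)^2 .\tag{7}$$
The choice $w=\mu(B)$ proves the first claim. Under balance, $\|f^*-\mu\|^2=V=R_{\rm base}-R_0(f^*)$, which proves the second. ∎

### A.7 Proof: Retraining Approaches PUC (Theorem 5)

Write $e_k=\|f_k-f^*\|$ and
$$\phi=(Y-f_{k+1})^2-(Y-f^*)^2 .$$
Then $|\phi|\le1$ and $\phi^2\le4(f_{k+1}-f^*)^2$.

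By balance, $f^*$ is the Bayes predictor under sincere behavior, so the sincere mean of $\phi$ is $e_{k+1}^2$. By hypothesis, its mean under best responses to $f_k$ is at most $\xi$.

Apply (5) to each type with $s=1/6$, and average:
$$e_{k+1}^2\le\xi+6\,\mathbb EK+\tfrac12e_{k+1}^2 .$$
By (6),
$$\mathbb EK\le3L^2\|f_k-\mu\|^2\le3L^2(e_k+\sqrt V)^2 .$$
Hence $e_{k+1}\le\sqrt{2\xi}+6L(e_k+\sqrt V)$. Iterating with $e_0\le1$ and $6L\le1/2$ gives the claim. ∎

### A.8 Proof: Comparison with All Mechanisms (Theorem 6)

Define
$$A^+=\{i:C_i\le1\},\qquad m^+=f^*(B,A^+,Z_{A^+}),\qquad R^+=\mathbb E(Y-m^+)^2 .$$

*Lower bound on OPT.* In any mechanism, a set that is not contained in $A^+$ has regret above 1 and is worse than sincere behavior. The best response and the final prediction are therefore functions of $(B,C,Z_{A^+})$ and of independent coins. By ignorability, the conditional mean of $Y$ given these variables is $m^+$. Hence $\mathrm{OPT}\ge R^+$.

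The sincere thinned record is also a function of these variables. The same orthogonality gives
$$\mathbb E_{\rm sincere}\big(f^*(X)-m^+\big)^2=R(t)-R^+ .$$

*Upper bound for thinned PUC.* Add $A^+$ to the type, and replace $C_i$ by $+\infty$ for $i\notin A^+$. Neither sincere behavior nor best responses change.

Given the enlarged type, the new costs are independent. Their distribution functions are $F_i(\min(x,1))/F_i(1)$ on $A^+$ and zero elsewhere, so they are still $\eta$-elastic.

Since $t=1/(1+2\eta)$ gives $L=1/2$, inequality (7) with $w=m^+$ yields
$$R_{f^*}(f^*)\le R(t)+3\big(R(t)-R^+\big).$$
Therefore $R_{f^*}(f^*)-\mathrm{OPT}\le4(R(t)-R^+)$.

*Conclusion.* Couple the patterns so that they are nested and independent of $(Z,Y)$ given $B$. This shows that the loss of $f^*$ does not increase when the inclusion probabilities increase. Since $F_i(1)\le\min(1,e^\eta p_i)$ and $t\ge e^{-2\eta}$, we get $R^+\ge R(e^\eta)$ and $R(t)\le R(e^{-2\eta})$. This proves the first claim.

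Finally, $R$ is monotone with values in $[0,1/4]$, so
$$\int_0^\infty4\big(R(e^{-u-2\eta})-R(e^{-u+\eta})\big)\,du\le4\cdot3\eta\cdot\tfrac14=3\eta .\qquad∎$$
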